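# Limits of Message Passing for Structured Decision Making

Claude

*Autonomous unpublished manuscript*

## Abstract

On a junction tree, ordinary belief propagation crosses each edge twice. The belief propagation algorithm of Liu and Ihler for influence diagrams keeps iterating, and in general promises only a person-by-person optimal strategy. We ask how cheaply any algorithm can keep this promise. Cut the tree at a separator with $k$ states, allow unlimited computation on both sides, and ask for a deterministic strategy that no single policy change improves by more than a factor $1+\eta$. For fixed $k\ge 21$, we prove that $r$ rounds of messages require $r^{-1}(r\eta)^{-(k-20)/2}$ bits, up to logarithmic factors. After an initial rescaling, a new algorithm attains this trade-off with $k-1$ in place of $k-20$, in $O(r)$ rounds and with an additive term $r$. The optimal number of bits over all round counts is therefore $\eta^{-1+4/k+O(1/k^2)}$. When $k\ge 20+\log(1/\eta)$, the $O(1/\eta)$ rounds that belief propagation takes on two-decision diagrams with utilities in $[1/2,1]$ are optimal up to logarithmic factors, even against messages of length polynomial in $1/\eta$.

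## 1 Introduction

Message passing is attractive because two parts of a graphical model need to exchange very little. If they meet in a small separator of a junction tree, one table in each direction suffices for marginalization or maximization, however large the parts are.

Decision making under imperfect recall is different. For limited memory influence diagrams [Lauritzen and Nilsson, 2001], Liu and Ihler [2012] derived a belief propagation algorithm for maximum expected utility, MEU-BP, whose outgoing message along an edge depends on the incoming one. It must therefore iterate even on a tree. Their Theorem 4.2 shows that its zero-temperature fixed points on junction trees are person-by-person optimal, and they suggest that their framework could lead to efficient distributed algorithms. They do not bound the number of messages. At the other extreme, Mauá et al. [2012] obtain a nearly optimal strategy in one pass, using messages that are large sets of tables. Since local optimality is a much weaker goal, one might hope to reach it with few passes and short messages.

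We show that this is impossible, and quantify the trade-off. For a separator with a fixed number $k$ of states, the accuracy $\eta$ attainable by deterministic strategies with $r$ rounds and $C$ bits obeys

$$r\,(rC)^{2/(k-O(1))}\approx 1/\eta$$

up to logarithmic factors. The constant subtracted from $k$ is 1 in our algorithm and 20 in our lower bound, and we do not close that gap. The lower bound is unconditional and covers all randomized message passing schemes. It holds for diagrams with two decisions, and also for chains of three-valued decisions. Its main ingredient is a nearly tight round lower bound for following a hidden line when each party holds only a constant number of bits per node.

Section 2 fixes the model, and Section 3 states the results. Section 4 gives the algorithm and Section 5 the hard diagrams. Earlier work is discussed in Section 6, and Section 7 concludes. The appendix proves the bound for hidden lines.

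## 2 Background

### 2.1 Influence Diagrams

An influence diagram has chance variables with given conditional distributions, decision variables $x_i$ for $i\in D$, and a utility function. Let $\prod_\alpha\psi_\alpha$ be the product of the conditional distributions and the utility, written with nonnegative factors. A *strategy* $\boldsymbol\delta$ gives each decision a deterministic policy $\delta_i$, and

$$\mathrm{EU}(\boldsymbol\delta)=\sum_{\boldsymbol x}\prod_\alpha\psi_\alpha(x_\alpha)\prod_{i\in D}\mathbf 1[x_i=\delta_i(x_{\mathrm{pa}(i)})].$$

A strategy is *$\eta$-stable* if no change of one policy multiplies EU by more than $1+\eta$. Person-by-person optimality is the case $\eta=0$. Throughout, $0<\eta\le 1/2$ and $\log$ has base two.

**Cutting a Junction Tree.** Assign each factor, and each decision with its parents, to a cluster of a junction tree that contains it. Remove an edge whose separator has $k$ joint states. Give one side to Alice and the other to Bob.

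Once Alice's policies are fixed, summing out her non-separator variables leaves a vector $p\in\mathbb R^k_{\ge0}$. Let $P$ be the finite set of these vectors, and define $Q$ likewise for Bob. The running intersection property gives

$$\mathrm{EU}=\langle p,q\rangle,\qquad p\in P,\ q\in Q.$$

We call the diagram *scaled* if $P,Q\subseteq[0,1]^k$ and there is a commonly known state $0$ with $\max_P p(0)\ge\frac12$ and $\max_Q q(0)\ge\frac12$. Any diagram with positive maximum expected utility can be scaled without affecting stability. Discard states on which $P$ vanishes, move a power of two between $p(s)$ and $q(s)$ so that $\max_Pp(s)\in(\frac12,1]$, and multiply $Q$ by one power of two. This requires exchanging $k$ exponents and an index, which we do not count.

**Two-Decision Diagrams.** The simplest case has two decisions $x_A,x_B$ without parents and one chance variable $s$ with $k$ states. Alice holds $p(s\mid x_A)$ and Bob holds $u(s,x_B)$. We reserve the term *two-decision diagram* for such diagrams with $u\in[\frac12,1]$ and $p(0\mid x_A)\ge\frac12$. They are scaled, and their clusters are $\{x_A,s\}$ and $\{s,x_B\}$.

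### 2.2 Protocols

A *protocol* is a two-party communication protocol with public coins and unlimited local computation. The parties alternate, and each message is one *round*. A protocol has cost $(r,C)$, where $1\le r\le C$, if it always uses at most $r$ rounds and $C$ bits in total. It *succeeds* on a diagram if, with probability at least $2/3$, the policies output by the two parties form an $\eta$-stable strategy.

The cost may depend on $k$ and $\eta$, but not on the sizes of the two sides. In $O_k(\cdot)$ the constant depends on $k$. The symbols $\tilde O_k$ and $\tilde\Omega_k$ also hide powers of $\log(1/\eta)$ that depend on $k$.

## 3 Communication Cost of Local Optimality

Our main theorem bounds the cost from both sides.

**Theorem 3.1.** *(a) For $k\ge2$ and every integer $1\le\ell\le1/\eta$, some protocol succeeds on all scaled diagrams with a $k$-state separator, using $O(\ell)$ rounds and*

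$$O_k\Big(\big(\ell+\ell^{-1}(\ell\eta)^{-(k-1)/2}\big)\log(1/\eta)\Big)\ \text{bits}.$$

*(b) There is an absolute constant $c_0>0$ with the following property. If $k\ge21$ and a protocol of cost $(r,C)$ succeeds on all two-decision diagrams with $k$ states, then*

$$r\,(rC)^{2/(k-20)}\ \ge\ \frac{c_0}{\eta\,k^9\log^{11}(2C)}.\tag{1}$$

*Proof.* See Section 4 for (a) and Section 5 for (b). □

The two parts describe the same curve, shifted in $k$. Define

$$B_j(r)=r^{-1}(r\eta)^{-j/2}+\eta^{-j/(j+4)}.$$

**Corollary 3.2.** *Fix $k\ge21$, and let $r\ge r_0$ for a suitable absolute constant $r_0$. The fewest bits with which a protocol of at most $r$ rounds succeeds on all scaled diagrams lies between $\tilde\Omega_k(B_{k-20}(r))$ and $\tilde O_k(B_{k-1}(r))$. With unrestricted rounds it lies between*

$$\tilde\Omega_k\big(\eta^{-1+4/(k-16)}\big)\quad\text{and}\quad\tilde O_k\big(\eta^{-1+4/(k+3)}\big).$$

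*Proof.* For the upper bound take $\ell=\lfloor\min\{r/r_0,\ \eta^{-(k-1)/(k+3)}\}\rfloor$. For the lower bound we may assume $C\le\eta^{-k}$, so that $\log(2C)=O_k(\log(1/\eta))$. The number of rounds is at most $r$ and at most $C$. Substituting each in (1) gives the two terms of $B_{k-20}(r)$. □

Two rounds and $\tilde O_k(\eta^{-(k-1)/2})$ bits already give a strategy within $O(\eta)$ of the *global* optimum (Section 4.2). With a constant number of passes, asking only for local optimality thus saves at most an additive constant in an exponent that grows like $k/2$.

For larger separators, long messages hardly reduce the number of passes.

**Corollary 3.3.** *Fix $A>0$ and let $k\ge20+\log(1/\eta)$. A protocol that succeeds on all two-decision diagrams with $k$ states using at most $\eta^{-A}$ bits needs $\Omega_A\big(\eta^{-1}/\log^{20}(1/\eta)\big)$ rounds. Zero-temperature MEU-BP, with ties resolved to single actions, reaches an $\eta$-stable strategy on these diagrams in $O(1/\eta)$ rounds.*

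*Proof.* By adding states of probability zero, we can apply (1) with $20+\lfloor\log(1/\eta)\rfloor$ states. The power of $rC$ in (1) is then at most $2^{8A}$. The bound for MEU-BP is shown in Section 4.1. □

The lower bound does not depend on having large decision domains.

**Corollary 3.4.** *With a smaller $c_0$, inequality (1) also holds for protocols that succeed on all scaled diagrams with a $k$-state separator of the following kind: the decisions are three-valued and have no parents, the utility is multiplicative, and the junction tree is a chain of clusters with $O(k^2)$ joint states each.*

*Proof.* See Section 5.3. □

## 4 Algorithms

We first describe MEU-BP as an ascent, and then show how to choose a starting point from which the ascent must be short.

**Rounding.** Let $\zeta$ be a power of two with $\eta/(64k)<\zeta\le\eta/(32k)$. Round all entries of $P$ and $Q$ down to multiples of $\zeta$. A vector now takes $O(k\log(k/\eta))$ bits, inner products fall by at most $\eta/16$, and the diagram remains scaled.

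It suffices to find a rounded pair of value at least $1/4$ at which neither party can gain more than $\eta/8$. The true gain is then at most $3\eta/16\le\eta\,\mathrm{EU}$. In the rest of this section, $P$ and $Q$ are the rounded sets.

### 4.1 Belief Propagation

Let $h(q)=\max_{p\in P}\langle p,q\rangle$. A *climb* from $q_0\in Q$ repeats the following step. Alice sends a best response $p_i$ to $q_i$, and Bob returns a best response $q_{i+1}$ to $p_i$. If $\langle p_i,q_{i+1}\rangle\le\langle p_i,q_i\rangle+\eta/8$, they stop and output $(p_i,q_i)$. Otherwise

$$h(q_{i+1})>h(q_i)+\eta/8,\qquad h\ge h(q_i)\ \text{ on the segment }[q_i,q_{i+1}].\tag{2}$$

The second statement holds because $\langle p_i,\cdot\rangle\ge h(q_i)$ at both ends of the segment.

On a two-decision diagram, the zero-temperature MEU-BP update maximizes over the local decision against the incoming message, and sends the table of the chosen action. With ties resolved to single actions, this is the climb. All values lie in $[0,1]$, so it stops within $O(1/\eta)$ rounds. The same argument applies without rounding.

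### 4.2 Confining the Ascent

Put $\gamma=\ell\eta\le1$. Let $\Sigma$ be the set of points at Euclidean distance 1 from $\operatorname{conv}P$. Tile $\mathbb R^k$ by closed cubes of side $\sqrt\gamma/k$, and let $\mathcal V$ be the set of cubes that meet $\Sigma$. Two cubes are adjacent if they touch, so each has fewer than $3^k$ neighbors. The cubes lie in a shell around $\Sigma$ of volume $O_k(\sqrt\gamma)$, by Steiner's formula. Hence

$$|\mathcal V|=O_k(\gamma^{-(k-1)/2}).$$

In each cube $c\in\mathcal V$, Alice fixes a point $p_c+\nu_c\in\Sigma$, where $p_c$ is its projection onto $\operatorname{conv}P$. Let $\hat p_c$ be $p_c$ rounded down to multiples of $\zeta$. To *evaluate* $c$, she sends $\hat p_c$ and Bob returns a best response $q_c$. Define

$$\mathrm{val}(c)=\langle\hat p_c,q_c\rangle,\qquad\text{so that}\qquad h(q_c)\ge\mathrm{val}(c).\tag{3}$$

For nonzero $q\in\operatorname{conv}Q$, let

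$$Z(q)=\{p+q/\|q\| : p\in\operatorname{conv}P,\ \langle p,q\rangle=h(q)\}\subseteq\Sigma.$$

The *shadow* of $q$ is the set of cubes that meet $Z(q)$. Alice can compute it from $q$.

**Lemma 4.1.** *(a) Every cube $c$ in the shadow of $q$ has $\mathrm{val}(c)\ge h(q)-\gamma$.*

*(b) The shadows of the points of a continuous path in $\operatorname{conv}Q\setminus\{0\}$ together form a connected set of cubes.*

*Proof.* (a) Let $\nu=q/\|q\|$ and $p+\nu\in c\cap Z(q)$. Since $\langle p-p_c,\nu_c\rangle\le0$,

$$\langle p-p_c,\nu\rangle\le\langle p-p_c,\nu-\nu_c\rangle\le\tfrac14\|(p+\nu)-(p_c+\nu_c)\|^2\le\frac{\gamma}{4k}.$$

As $\|q\|\le\sqrt k$, we get $\langle p_c,q\rangle\ge h(q)-\gamma/2$. Rounding $p_c$ loses at most $k\zeta\le\gamma/2$. Finally, $\mathrm{val}(c)\ge\langle\hat p_c,q\rangle$ because $q\in\operatorname{conv}Q$.

(b) Suppose the cubes split into two nonempty families whose unions $F_1,F_2$ are disjoint. Each $Z(q)$ is nonempty and convex, so it meets exactly one of them. By compactness and the continuity of $h$, the set of points $q$ on the path for which $Z(q)$ meets $F_i$ is closed. These two sets disconnect the path, a contradiction. □

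By (3) and part (a), evaluating all cubes at once finds the global optimum to within $\gamma$. The following protocol evaluates far fewer.

1. **Sample.** Evaluate $\lceil2|\mathcal V|/\ell\rceil$ independent uniform cubes in one exchange. Alice also sends some $p\in P$ with $p(0)\ge\frac12$, and Bob answers it. Let $\lambda\ge\frac14$ be the largest value obtained, and put $H=\{c:\mathrm{val}(c)>\lambda\}$.
2. **Climb.** Climb from Bob's answer of value $\lambda$. If the climb stops, output its result. Otherwise interrupt it at the first vector $q^*$ with $h(q^*)>\lambda+\gamma$.
3. **Explore.** Start with $S=\emptyset$. While the shadow of $q^*$ is not contained in $S$, search the connected component of $H$ containing that shadow, by evaluating each of its cubes and their neighbors. Add the component to $S$. If the best cube $c\in S$ has $\mathrm{val}(c)>h(q^*)$, replace $q^*$ by $q_c$. Abort if $\ell$ cubes of $H$ are ever found.
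4. **Finish.** Climb from $q^*$ and output the result.

*Proof of Theorem 3.1(a).* If $|\mathcal V|<\ell$ then $|H|<\ell$. Otherwise the sample contains one of the $\ell$ best cubes with probability at least $1-e^{-2}>2/3$, and then again $|H|<\ell$. In either event the protocol does not abort.

Step 2 starts with $h\ge\lambda$, so by (2) it takes $O(\gamma/\eta)=O(\ell)$ rounds.

During step 3, $h(q^*)$ never decreases. By Lemma 4.1, the shadow of $q^*$ is therefore a connected subset of $H$, and the step is well defined. Each cube of $H$ is processed at most once, at a cost of two rounds and $O_k(1)$ vectors. At the end, $S$ is a union of components of $H$ that contains the shadow of $q^*$, and $h(q^*)\ge\max_S\mathrm{val}$.

Consider the polygonal path through the iterates of step 4. By (2), $h>\lambda+\gamma$ along it. Its shadows thus form a connected subset of $H$ that meets $S$, and so lie in $S$. Lemma 4.1(a) now gives

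$$h(q_i)\le\max_S\mathrm{val}+\gamma\le h(q^*)+\gamma$$

for every iterate. Hence step 4 stops within $O(\ell)$ rounds.

Every output has value at least $\lambda\ge\frac14$, so it is $\eta$-stable. In total, $O_k(\ell+|\mathcal V|/\ell)$ vectors are sent. □

## 5 Hard Influence Diagrams

We build diagrams in which every stable strategy reveals the end of a hidden line.

### 5.1 Hidden Lines

Fix positive integers $m,n$, and put $N=2^m$ and $T=nm$. A *node* is a pair $v=(t,w)$ with time $t(v)=t\in\{0,\dots,T\}$ and name $w\in\{0,1\}^m$. If $t<T$, it has two successors $v^0,v^1$ at time $t+1$. The name of $v^o$ is obtained by overwriting bit $t\bmod m$ of $w$ with $o$.

Let $V$ be the set of nodes reachable from the source $(0,0^m)$. A *line* $L$ is a path from the source to time $T$. It is specified by $T$ bits, and its node at time $t\ge m$ lists the $m$ most recent ones.

In the *hidden line problem*, Alice holds a function $\alpha_v:\{1,2,3\}\to\{0,1\}$ and Bob an index $\beta_v\in\{1,2,3\}$ for every $v\in V$. They are promised that $\{v:\alpha_v(\beta_v)=1\}$ is a line, and must announce its last node.

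**Theorem 5.1.** *There is an absolute constant $c_1>0$ such that every protocol of cost $(r,C)$ that solves the hidden line problem with probability at least $2/3$ has*

$$r\ge n/2\qquad\text{or}\qquad C\ge c_1N/\log^4(NT).$$

*Proof.* See the appendix. □

Inspecting the last layer takes two rounds and $O(N)$ bits, so the second bound is tight up to logarithms. It matters that no power of $T$ is lost, since such a loss would change the coefficient 4 in Corollary 3.2.

### 5.2 Two Decisions

Alice will choose an edge $e$ of the graph on $V$, and Bob a node $x$. Let $d=k-20$.

**Testing Incidence.** Write a node as the Gray code of its time followed by its name. Cut this string into $d$ pieces of nearly equal length, and read them as integers. This gives an injection

$$F:V\to\{0,\dots,K-1\}^d,\qquad K\le2(2TN)^{1/d}.$$

An edge changes one bit of the time and at most one bit of the name, at positions determined by the time. All edges at $x$ therefore change only coordinates from a list $J_1(x),\dots,J_4(x)$. Number the possible lists, and let $\tau(x)\le d^4$ be the number of this one.

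Let $e_0,e_1$ be the endpoints of $e$ with even and odd time. The vector $F(e_1)-F(e_0)$ is a sum of four vectors, the $l$-th having a single entry $\Delta_l(e)$ at coordinate $J_l(e_1)$, with $|\Delta_l(e)|<K$.

For $x$ at even time, put $\mathrm{Pen}(e,x)=\|F(e_0)-F(x)\|^2$. For $x$ at odd time, put

$$\begin{aligned}\mathrm{Pen}(e,x)={}&\|F(e_1)\|^2+\|F(x)\|^2-2\langle F(e_0),F(x)\rangle\\&-2\sum_{l=1}^4\Delta_l(e)F(x)_{J_l(x)}+9K^2\big(\tau(e_1)-\tau(x)\big)^2 .\end{aligned}$$

If $\tau(e_1)=\tau(x)$, this equals $\|F(e_1)-F(x)\|^2$. Otherwise the first four terms differ from that squared distance by at most $8K^2$, and the total is at least $K^2$. Thus $\mathrm{Pen}(e,x)=0$ when $x$ is an endpoint of $e$, and $\mathrm{Pen}(e,x)\ge1$ otherwise. Both parities use the same inner product $\langle F(e_0),F(x)\rangle$, which avoids doubling the number of states.

**Rewards.** For $e=(v,v^o)$ define

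$$R(e,x)=\begin{cases}3t(v)\,\big(2\alpha_v(\beta_x)-1\big)+2\alpha_{v^o}(\beta_{x^o})&\text{if }t(x)\equiv t(v)\pmod 2,\\[2pt] 3t(v^o)\,\big(2\alpha_{v^o}(\beta_x)-1\big)+1&\text{otherwise,}\end{cases}$$

with the convention $\beta_{x^o}=1$ when $t(x)=T$. Then $-3T\le R\le3T+1$. The payoff is the integer

$$U=R-(6T+3)\,\mathrm{Pen}.$$

**Lemma 5.2.** *Suppose the inputs encode a line $L$. If neither party can increase $U$ at $(e,x)$, then $x$ is the last node of $L$.*

*Proof.* If $x$ is not an endpoint of $e$, then $U\le-3T-2$, and Alice gains by choosing any edge at $x$. So $x$ is an endpoint of $e$.

Write $t=t(x)$. On edges at $x$, the payoff is $3t$ if $x\in L$ and $-3t$ if not, plus a bonus. The bonus is 2 for an outgoing edge into $L$, 1 for an incoming edge, and 0 otherwise.

Suppose $x$ has a successor $x'\in L$. Then $e=(x,x')$ and $U\le3t+2$. Bob obtains $3t+4$ by moving to $x'$.

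Suppose $x$ has no such successor and is not the last node of $L$. Then $x\notin L$ and $t\ge1$, so $e$ is an incoming edge and $U=-3t+1$. Bob obtains at least $-3t+3$ by moving to its other endpoint. □

**Realizing the Payoff.** Expand the squares in $\mathrm{Pen}$, and write

$$\alpha(\beta)=\alpha(3)+\sum_{j=1}^2\big(\alpha(j)-\alpha(3)\big)\mathbf 1[\beta=j].$$

This gives $U(e,x)=g_0(x)+\sum_{l=1}^{k-1}f_l(e)g_l(x)$, where Alice knows the $f_l$ and Bob knows the $g_l$. Up to scaling, Bob's $d+19=k-1$ functions $g_1,\dots,g_{k-1}$ are:

| Functions of $x$ | Number |
|---|---|
| the coordinates of $F(x)$ | $d$ |
| $F(x)_{J_l(x)}$ and $\tau(x)$, each times $\mathbf 1[t(x)\text{ odd}]$ | 5 |
| the two indicators of the parity of $t(x)$ | 2 |
| a parity indicator times $\mathbf 1[\beta_{x'}=j]$, for $x'\in\{x,x^0,x^1\}$ and $j\in\{1,2\}$ | 12 |

After scaling by public constants, $|f_l|\le1$ and $|g_l|\le B$ for all $l$, including $g_0$, where $B=O(d^8K^2T)$. Let $M=32kB$. For $s=1,\dots,k-1$ set $p(s\mid e)=(2+f_s(e))/(6k)$, and give the remaining probability, which exceeds $\frac12$, to $s=0$. Set

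$$u(s,x)=\frac34+\frac1M\Big(g_0(x)-2\sum_{l=1}^{k-1}g_l(x)+6k\,g_s(x)\mathbf 1[s\ne0]\Big).$$

The bracket has absolute value at most $8kB$, so $u\in[\frac12,1]$. This is a two-decision diagram, built without communication, and

$$\mathrm{EU}(e,x)=\tfrac34+U(e,x)/M.$$

If $\eta<1/M$, increasing $U$ by 1 multiplies EU by more than $1+\eta$. By Lemma 5.2, every $\eta$-stable strategy then gives Bob the last node of $L$.

*Proof of Theorem 3.1(b).* Given a protocol of cost $(r,C)$, take $n=2r+3$. Since $r\le C$, we can choose $N=2^m=O(C\log^4(2C))$ so that $C+m<c_1N/\log^4(NT)$.

Suppose $\eta<1/M$. Running the protocol and letting Bob announce the name of his node solves the hidden line problem with at most $r+1<n/2$ rounds and $C+m$ bits. This contradicts Theorem 5.1.

Hence $1/\eta\le M=O(k^9K^2T)$. Substituting $T=O(r\log(2C))$ and $K^2=O\big((rC)^{2/d}\log^{10}(2C)\big)$ gives (1). □

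### 5.3 Small Clusters

*Proof of Corollary 3.4.* Replace each of the two decisions above by one decision per action, holding a *priority* in $\{0,1,2\}$. On each side, the first action of highest priority wins. Let the expected utility be that of the two winners, times $(1+2\eta)^{-\text{(sum of all priorities)}}$.

This diagram can be laid out on a chain. Alice's chance variables carry the highest priority so far and a sample of $s$ drawn for the current winner. Her last variable passes $s$ across the cut. Bob's chance variables carry $s$, his highest priority so far, and a bit whose mean is $2u(s,x)-1$ for his current winner $x$. The final utility factor is $(1+\text{bit})/2$, and each decision contributes its own priority factor. Every cluster has $O(k^2)$ joint states. The strategy with all priorities zero shows that the diagram is scaled.

In an $\eta$-stable strategy, losers have priority 0 and winners have priority at most 1. Otherwise lowering one priority would keep the winners and gain a factor $1+2\eta$. Any other action can therefore win by raising its own priority to 2. It follows that replacing one winner improves the original expected utility by a factor of at most $(1+\eta)(1+2\eta)^2\le1+10\eta$. The preceding proof now applies with $10\eta$ in place of $\eta$. □

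## 6 Related Works

The closest lower bounds concern two-player potential games. Babichenko et al. [2019] show that pure equilibria require communication polynomial in the number of actions. Babichenko and Rubinstein [2020] extend this to mixed equilibria at inverse polynomial accuracy. Both embed a hidden line or pebbling problem in a game, as we do. Their theorems do not address the rank of the payoff matrix or the number of rounds, and leave the exponent unspecified.

Hiding a line behind a three-valued index gadget comes from Huynh and Nordström [2012] and Göös and Pitassi [2014]. Their bounds count total bits, so they cannot exceed the cost of walking along the line. Theorem 5.1 limits rounds even when far more bits are available. Classical pointer chasing [Nisan and Wigderson, 1993] limits rounds, but lacks the local test of membership in the line that our payoff uses. Round-preserving lifting theorems [de Rezende et al., 2016, Chattopadhyay et al., 2019] need gadgets with at least logarithmically many bits per node. Storing those bits in the encoding $F$ would lose a constant factor in the exponent.

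Our proof of Theorem 5.1 uses three known ideas: redrawing the tail of a line [Aaronson, 2006], bounding Fisher information by communication [Barnes et al., 2020], and the binary search test for sortedness [Ergün et al., 2000].

The net in Section 4 is the construction of Dudley [1974] and Bronshteyn and Ivanov [1975]. Sampling before local search is due to Aldous [1983]. Warm starts and traps for ascent paths also appear in the query complexity of stationary points of smooth functions [Vavasis, 1993, Bubeck and Mikulincer, 2020]; see arXiv:2612.42959 for recent results on randomization in that setting.

## 7 Conclusion

We determined the trade-off between rounds and bits for approximate person-by-person optimality across a junction tree separator of fixed size, up to logarithmic factors and an additive constant in the number of states. For a fixed separator, the $1/\eta$ bound of belief propagation can be improved, but the exponent of the total communication drops by only about $4/k$.

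Three questions remain. The lower bound says nothing for $k\le20$, and the exact exponent for a given $k$ is open. It concerns deterministic strategies, which Liu and Ihler obtain by rounding, and we do not know whether stable randomized strategies are cheaper to find. Finally, our algorithm assumes that each side can optimize all of its policies jointly, so its computational cost on large diagrams deserves separate study.

## Appendix: Proof of Theorem 5.1

We draw the inputs from a smooth distribution and define when a party knows a part of the line. We then show that any two parts are very likely learned in order and in different rounds. Assume $C\le N$, since otherwise there is nothing to prove.

### A.1 The Input Distribution

Let $L$ be a uniform line, and let $\phi$ be independent and uniform on the torus $(\mathbb R/2\pi\mathbb Z)^V$. Put $\phi'=\phi+\pi\mathbf 1_L$, so that also $\phi=\phi'+\pi\mathbf 1_L$. Alice observes $X=\phi+\xi$ and Bob observes $Y=\phi'+\xi'$. The coordinates of $\xi$ and $\xi'$ are independent, with density proportional to $e^{\kappa\cos(\cdot)}$.

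Let $\omega_j=2\pi j/3$. Bob takes $\beta_v$ to be the index of the $\omega_j$ nearest to $Y_v$. Alice sets $\alpha_v(j)=1$ exactly when $\cos(X_v-\omega_j)<0$.

If every noise coordinate is smaller than $\pi/12$ in absolute value, then $X_v$ is within $\pi/2$ of $\omega_{\beta_v}$ exactly when $v\notin L$. The inputs then encode $L$. A given coordinate violates this noise bound with probability at most $24e^{-\kappa(\cos(\pi/24)-\cos(\pi/12))}$. We can therefore choose $1\le\kappa=O(\log(NT))$ so that the inputs encode $L$ with probability at least $0.99$.

Cut the protocol off at its cost bounds on all inputs. Fix its coins so that it answers correctly with probability at least $0.66$ under this distribution. Pad it with empty messages to exactly $r$ rounds. There are at most $2^C$ complete transcripts.

For a partial transcript $y$, let $a_y(\phi)$ be the probability over $\xi$ that Alice's input is consistent with her messages in $y$. Define $b_y(\phi')$ likewise. Then

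$$\Pr[\text{the run passes through }y\mid\phi,L]=a_y(\phi)\,b_y(\phi').\tag{4}$$

A message from Alice changes only $a$, and a message from Bob changes only $b$. These functions are smooth, and each is everywhere positive or identically zero. We discard transcripts of probability zero. For a complete transcript $y$, write $y_\rho$ for its first $\rho$ messages.

### A.2 Insensitivity to Sparse Changes

**Lemma A.1.** *For every $\phi$ and $L$, the complete transcript $y$ satisfies*

$$\mathbb E_y\big[\|\nabla\ln a_y(\phi)\|^2+\|\nabla\ln b_y(\phi')\|^2\big]\le2\kappa^2C.$$

*Proof.* Let $\mathcal A$ be the event whose probability is $a_y(\phi)$. For a unit vector $z$, put $W=\kappa\sum_vz_v\sin\xi_v$. Differentiating the density gives $\langle z,\nabla\ln a_y\rangle=\mathbb E[W\mid\mathcal A]$.

Hoeffding's lemma gives $\mathbb Ee^{\theta W}\le e^{\theta^2\kappa^2/2}$. By Jensen's inequality, for every $\theta>0$,

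$$\theta\,\mathbb E[W\mid\mathcal A]\le\ln(1/a_y)+\theta^2\kappa^2/2.$$

Optimizing over $\theta$ and $z$ yields $\|\nabla\ln a_y\|^2\le2\kappa^2\ln(1/a_y)$. The same holds for $b_y$. By (4), $\mathbb E_y\ln(1/(a_yb_y))$ is the entropy of $y$ given $\phi$ and $L$, which is at most $C$. □

**Lemma A.2.** *Let $S\subseteq V$ be a random set, independent of $(L,\phi,\xi,\xi')$, with $\Pr[v\in S]\le2/N$ for every $v$. Then*

$$\Pr\big[\exists\rho:\ a_{y_\rho}(\phi+\pi\mathbf 1_S)<\tfrac12a_{y_\rho}(\phi)\big]\le31\kappa\sqrt{C/N}.$$

*The same holds for $b$ and $\phi'$.*

*Proof.* Let $\sigma$ have independent uniform signs on $S$ and zeros elsewhere. On the torus, $\phi+\pi\sigma=\phi+\pi\mathbf 1_S$. Write $\partial_\sigma$ for the derivative along $\sigma$. For fixed $L$, $\sigma$ and a complete transcript $y$, put

$$\mu_y(\phi)=a_y(\phi)\,b_y(\phi+\pi\mathbf 1_L),\qquad G_y(\phi)=\max_\rho|\partial_\sigma\ln a_{y_\rho}(\phi)|.$$

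Suppose the event of the lemma holds at $(\phi,y)$. Consider the path $\phi+\theta\sigma$ for $0\le\theta\le\pi$. Along it, $\int G_y\,d\theta\ge\ln2$, so the minimum of $\mu_y$ on the path is at most $\frac1{\ln2}\int\mu_yG_y\,d\theta$. The value $\mu_y(\phi)$ exceeds that minimum by at most $\int|\partial_\sigma\mu_y|\,d\theta$. Hence

$$\mu_y(\phi)\le\int_0^\pi\Big[\mu_y\cdot\Big(|\partial_\sigma\ln\mu_y|+\frac{G_y}{\ln2}\Big)\Big](\phi+\theta\sigma)\,d\theta .$$

Sum over $y$, and average over $\phi$, $L$ and $\sigma$. Since the uniform measure is translation invariant, the probability in the lemma is at most

$$\pi\,\mathbb E\Big[|\partial_\sigma\ln a_y(\phi)|+|\partial_\sigma\ln b_y(\phi')|+\frac{G_y(\phi)}{\ln2}\Big],\tag{5}$$

where $\sigma$ is independent of the run.

We have $\mathbb E\sigma_v^2\le2/N$, and distinct coordinates of $\sigma$ are orthogonal. By Lemma A.1, each of the first two terms in the bracket has $L^2$ norm at most $2\kappa\sqrt{C/N}$.

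Given $\phi$, $L$ and $\sigma$, the sequence $\partial_\sigma\ln a_{y_\rho}$ is a martingale. It is unchanged in Bob's rounds. In Alice's rounds, a prefix $y'$ extends to $y''$ with probability $a_{y''}/a_{y'}$, and differentiating $\sum_{y''}a_{y''}=a_{y'}$ gives the martingale identity. By Doob's inequality, $G_y$ has $L^2$ norm at most $4\kappa\sqrt{C/N}$.

So (5) is at most $\pi(4+4/\ln2)\kappa\sqrt{C/N}\le31\kappa\sqrt{C/N}$. The statement for $b$ follows by symmetry. □

### A.3 The Line Is Learned in Order

For $0\le i<n$, let $L^{(i)}$ keep the first $im$ bits of $L$ and redraw the rest independently. After a partial transcript $y$, say that

$$\begin{aligned}\text{Alice knows stage }i\quad&\text{if}\quad\mathbb E_{L^{(i)}}\,b_y(\phi+\pi\mathbf 1_{L^{(i)}})<\tfrac14\,b_y(\phi'),\\ \text{Bob knows stage }i\quad&\text{if}\quad\mathbb E_{L^{(i)}}\,a_y(\phi'+\pi\mathbf 1_{L^{(i)}})<\tfrac14\,a_y(\phi).\end{aligned}$$

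The expectations are over the redrawn bits only. Let $\rho_i$ be the first round after which some party knows stage $i$, or $\infty$ if there is none. Initially $a=b=1$, so $\rho_i\ge1$.

**Lemma A.3.** *(a) For every $i$, $\Pr[\text{the answer is correct and }\rho_i=\infty]\le4/N$.*

*(b) For $i<j$, $\Pr[\rho_j<\infty\text{ and }\rho_j\le\rho_i]\le496\,\kappa\sqrt{C/N}$.*

*Proof.* Let $\mathcal Y(\phi,L)$ be any prefix-free set of partial transcripts, depending on $\phi$ and $L$. The *redrawn run* is the run with the same $\phi$ and with $L^{(i)}$ as its true line. By (4) and the definition of knowledge,

$$\begin{aligned}&\Pr[\text{the run reaches some }y\in\mathcal Y(\phi,L)\text{ at which Alice does not know stage }i]\\&\qquad\le4\,\mathbb E\sum_{y\in\mathcal Y(\phi,L)}a_y(\phi)\,b_y(\phi+\pi\mathbf 1_{L^{(i)}})\\&\qquad=4\Pr[\text{the redrawn run reaches }\mathcal Y(\phi,L)].\end{aligned}\tag{6}$$

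(a) Let $\mathcal Y$ consist of the complete transcripts that announce the last node of $L$. That node is uniform among $N$ nodes and independent of the redrawn run. The right side of (6) is therefore at most $4/N$.

(b) Consider the case in which Bob knows stage $j$ after round $\rho_j$. He did not know it before, so that round is Alice's and leaves $b$ unchanged. As $\rho_j\le\rho_i$, Alice did not know stage $i$ before that round, and hence does not know it afterwards.

Apply (6), with $\mathcal Y(\phi,L)$ the set of transcripts at which Bob first knows stage $j$. Let $S$ be the symmetric difference of the node sets of $L$ and $L^{(j)}$. Since $\phi'+\pi\mathbf 1_{L^{(j)}}=\phi+\pi\mathbf 1_S$, every $y\in\mathcal Y(\phi,L)$ satisfies

$$\mathbb E_{L^{(j)}}\,a_y(\phi+\pi\mathbf 1_S)<\tfrac14a_y(\phi).$$

By Markov's inequality, $a_y(\phi+\pi\mathbf 1_S)<\frac12a_y(\phi)$ with probability at least $\frac12$ over the redrawn bits of $L^{(j)}$. So the redrawn run reaches $\mathcal Y(\phi,L)$ with at most twice the probability of the event in Lemma A.2 for that run.

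It remains to check the hypotheses of that lemma. The redrawn run has the same distribution as the original one. The nodes of $S$ have times greater than $jm$. They are determined by the bits of $L$ after position $(j-1)m\ge im$ and by the redrawn bits of $L^{(j)}$. Thus $S$ is independent of the redrawn run, and contains any given node with probability at most $2/N$.

This case therefore has probability at most $4\cdot2\cdot31\,\kappa\sqrt{C/N}$. The case in which Alice knows stage $j$ after round $\rho_j$ is symmetric. □

### A.4 Counting Rounds

A union bound over all consecutive stages would lose a power of $n$. Instead, arrange the stages $0,\dots,n-1$ in a balanced binary search tree. Call a stage $i$ *good* if the following hold:

- the value of $\rho$ is finite at $i$ and at all its ancestors;
- for every proper ancestor $j$, we have $\rho_j<\rho_i$ if $j<i$, and $\rho_j>\rho_i$ if $j>i$.

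If $i<i'$ are both good, comparing them with their lowest common ancestor gives $\rho_i<\rho_{i'}$. There are thus at most $r$ good stages.

Each stage has at most $\log n$ proper ancestors. By Lemma A.3,

$$\Pr[i\text{ is good}]\ge0.66-500\,\kappa\,(1+\log n)\sqrt{C/N}.$$

Both $\kappa$ and $1+\log n$ are $O(\log(NT))$. If $C<c_1N/\log^4(NT)$ for a small enough absolute constant $c_1$, this probability is at least $\frac12$. The expected number of good stages is then at least $n/2$, and so $r\ge n/2$. □
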